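# Slow Zero-One Laws of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam-Day, Iliant and Ceylan proved that graph neural networks with sum aggregation obey a zero-one law on Erdős–Rényi graphs if their weights are *synchronously saturating*, and they left the rate of convergence open. We show that no usable rate survives without this condition, even among networks which do obey the law. For every $k\ge2$ we give a network of width $8$ and depth $2k+8$, with small integer weights and no use of node features, which accepts all but an $O(n^{-1/5})$ fraction of $n$-node graphs until $n$ passes a tower of $k$ exponentials. Its acceptance probability nevertheless tends to zero, at the rate $\log^{(k+1)}n/\log^{(k)}n$. With uniform random features and rational weights, a single network obeys the law with no computable rate, and the possible limiting probabilities are exactly the limit-computable reals in $[0,1]$.

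## 1 Introduction

A graph neural network (GNN) has finitely many parameters but can be run on graphs of every size. Adam-Day, Iliant and Ceylan [1] described its behaviour on large inputs by a zero-one law, modelled on the one for first-order logic [8, 12]: the probability of accepting an Erdős–Rényi graph tends to $0$ or to $1$. They interpret this as a limit on extrapolation, observe it experimentally on fairly small graphs, and ask for a rigorous analysis of the rate.

For sum aggregation their theorem assumes that the weights are synchronously saturating. This holds for generic real weights, but it excludes exact comparisons, such as asking whether a node is adjacent to more than half of a set. Such comparisons are common in networks with integer weights and in networks compiled from counting logics. Some assumption is needed, since asking for a node of degree exactly $n/2$ reveals the parity of $n$ on almost all graphs. One might still hope that all failures are this simple, so that the theorem could be extended to a checkable description of the networks which obey the law, with a reasonable rate.

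We show that this is impossible. A synchronously saturating network with integer weights approaches its limit at a size polynomial in its width and weights, whatever its depth. Without the condition, that size can be a tower of exponentials whose height is linear in the depth. Below the tower, the network appears to obey a zero-one law with the *opposite* limit. It is also undecidable whether a network obeys the law. These examples ignore node features and all their activations are $\pm1$, so the slowness does not come from a tiny weight or an unusual distribution.

We then allow independent uniform features, as in the expressiveness results and experiments of [1]. Here we determine exactly which limiting probabilities occur, and we construct one network which obeys the law with no computable rate. The main text explains the constructions, and the appendices contain the proofs.

## 2 Preliminaries

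**Random graphs.** The graph $G=(V,E)$ is drawn from $\mathbb G(n,1/2)$. Node features are independent and uniform on $[0,1]^d$. Put $\xi_{uv}=1$ if $uv\in E$ and $\xi_{uv}=-1$ otherwise. For $S\subseteq V$, let $\deg_S(v)$ count the neighbours of $v$ in $S$, and define the *surplus*
$$s_S(v)=2\deg_S(v)-|S|.$$
A node $v$ *ties* with $S$ if $s_S(v)\in\{0,1\}$. We write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates, and $\operatorname{tow}(k)=\exp^{(k)}(1)$. For scale, $\operatorname{tow}(4)>10^{10^6}$.

**Networks.** A *network* is a $\mathrm{SumGNN}^+$ as in [1]:
$$\mathbf x_v^{(t)}=\sigma\Big(W_s^{(t)}\mathbf x_v^{(t-1)}+W_n^{(t)}\sum_{u\in\mathcal N(v)}\mathbf x_u^{(t-1)}+W_r^{(t)}\sum_{u\in V}\mathbf x_u^{(t-1)}+\mathbf b^{(t)}\Big).$$
The non-linearity is the linearized sigmoid $\sigma(y)=\max(-1,\min(1,y))$. The network accepts if the first coordinate of the average final embedding is positive, and $p_n(\mathcal M)$ denotes its acceptance probability. It is an *integer* or *rational* network if all weights and biases are integers or rationals.

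**Saturation.** A network is *synchronously saturating* if $(\frac12W_n^{(t)}+W_r^{(t)})\mathbf z$ never has a zero coordinate, where $\mathbf z$ is the mean feature vector for $t=1$ and ranges over all $\pm1$ vectors for $t>1$. Theorem 4.10 of [1] says that $p_n$ then tends to $0$ or $1$.

**Computing sets.** A channel *holds* $S$ if it equals $1$ on $S$ and $-1$ elsewhere. A bias makes a first-layer channel hold $V$. Suppose a layer holds $V,S_1,\dots,S_m$, and let
$$\ell(v)=e+\sum_i\big(a_i\mathbf 1_{S_i}(v)+b_i\deg_{S_i}(v)+c_i|S_i|\big)$$
have integer coefficients. We call $\{v:\ell(v)\ge1\}$ a *test*. The next layer can hold any test using integer weights: $2\cdot\mathbf 1_{S_i}$ is the sum of the channels for $S_i$ and $V$, and the preactivation $2\ell(v)-1$ is odd. Copies, complements and intersections are tests. So is the question whether a set is empty.

## 3 Related work

The law of [1] has been extended to real-valued classifiers and further random graph models [2], and to first-order logic with averaging [3]. Quantitative convergence bounds are known for normalized aggregation [7]. These results do not cover unnormalized sums with exact cancellations, and we know of no earlier lower bound on the rate in that setting.

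Sum-aggregation networks with truncated activations correspond to modal logics with linear counting constraints [6, 19]. Ghosh and Schwarzentruber [11] study such a logic without a genericity assumption, and use ties to obtain parity oscillations on trees. Satisfiability with global readout is undecidable [6], and we borrow from that work the idea of multiplying by double counting edges. Polynomial constraints on node counts are studied in [20]. Section 5 needs something different: many nodes must each check a product of their own integers, on a typical graph.

First-order probabilities on $\mathbb G(n,1/2)$ converge exponentially fast, and their limits are decidable [13]. Stronger logics can interpret a segment of arithmetic in a random graph. This holds for monadic second-order logic [16], and for first-order logic with a Hamiltonicity [15] or equicardinality [14] quantifier. We follow that tradition in using degree classes and slowly growing quantities. Those interpretations quantify over sets or tuples of nodes, which message passing cannot do.

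Our lemma on degree classes uses the classical switching method. It is close to McKay's estimates for subgraphs of dense graphs with given degrees [18], but we prove the form we need directly. The echo in Section 5 is a higher-order relative of the Onsager term in approximate message passing [5].

## 4 Slow zero-one laws without node features

### 4.1 Problem statement

Suppose that $p_n(\mathcal M)$ tends to $p\in\{0,1\}$. How large must $n$ be before $p_n(\mathcal M)$ is close to $p$? Tracking constants in the argument of [1] gives a baseline.

**Proposition 4.1.** *Let $\mathcal M$ be a synchronously saturating integer network with all dimensions at most $d$, and with weights and biases at most $W$ in absolute value. For an absolute constant $c>0$,*
$$|p_n(\mathcal M)-p|\le4nd\exp\big(-cn/(dW)^2\big).$$

So about $(dW)^2\log(dW)$ nodes suffice, at any depth.

### 4.2 A zero-one law can take a tower of nodes to appear

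**Theorem 4.2.** *There is an absolute constant $C$ such that for every $k\ge2$ there is an integer network $\mathcal M_k$ with the following properties. It has width $8$, depth $2k+8$, weights bounded by $C$ and biases bounded by $Ck$, and it ignores node features. Moreover:*

1. *$p_n(\mathcal M_k)\ge1-Cn^{-1/5}$ for all $n\le\operatorname{tow}(k)$;*
2. *$\displaystyle p_n(\mathcal M_k)=(1+o(1))\frac{\log^{(k+1)}n}{\log^{(k)}n}$ as $n\to\infty$.*

*In particular, $\mathcal M_k$ obeys a zero-one law with limit $0$.*

The mechanism is a repeated Gaussian tail. Take disjoint pools of about $N$ nodes each, and a set $A$ of size $yN$ in one of them. The surplus $s_A(v)$ has standard deviation $\sqrt{yN}$. The fraction of the next pool with surplus above $x\sqrt N$ is therefore roughly $\exp(-x^2/2y)$. Iterating gives sets whose limiting densities are positive but tower-small. The network accepts when the last set is empty. We let $x$ have a Gaussian tail of its own, and its rare large values produce the slow rate.

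This reasoning needs pools with independent edges between them. Without features, the pools must be defined from those same edges. We use the degree classes
$$P_j=\{v:\deg(v)=\lfloor n/2\rfloor+j\}=\{v:2j-1\le s_V(v)\le2j\}.$$
The key lemma says that identifying these classes reveals almost nothing about the edges among them.

**Lemma 4.3.** *Let $K=\lfloor\log n\rfloor$, $N=\sqrt{2n/\pi}$ and $U=P_1\cup\dots\cup P_K$. With probability $1-O(n^{-1/5})$, the tuple $\mathcal P=(P_1,\dots,P_K)$ has both of these properties:*

1. *$\big||P_j|-N\big|\le Nn^{-1/8}$ for all $j\le K$;*
2. *the law of $G[U]$ given $\mathcal P$ is within total variation distance $O(n^{-1/5})$ of the uniform law on graphs on $U$.*

Theorem 4.2 also shows that passing to the class covered by [1] has a non-elementary cost.

**Corollary 4.4.** *For large $k$, any network as in Proposition 4.1 which agrees with $\mathcal M_k$ with probability at least $3/4$ at every size has $dW\ge\operatorname{tow}(k)^{1/3}$.*

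### 4.3 Obeying a zero-one law is undecidable

Synchronous saturation cannot be replaced by a decidable condition which is both necessary and sufficient.

**Theorem 4.5.** *It is undecidable whether a given integer network which ignores node features obeys a zero-one law on $\mathbb G(n,1/2)$.*

Two independent ties select a set of approximately Poisson size. The network checks whether several such sets encode a solution of a Diophantine equation.

## 5 Slow zero-one laws with random node features

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. A *modulus* for a sequence $p_n\to p$ is a function $F$ such that $|p_n-p|<1/i$ whenever $n\ge F(i)$.

**Theorem 5.1.** *For rational networks with uniform random features, the following hold.*

1. *A number in $[0,1]$ equals $\lim_np_n(\mathcal M)$ for some $\mathcal M$ if and only if it is limit-computable.*
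2. *For every computable non-increasing sequence of rationals $\varepsilon_n\to0$, some $\mathcal M$ has $p_n(\mathcal M)\to0$ and $p_n(\mathcal M)\ge\varepsilon_n$ for all large $n$.*
3. *Some $\mathcal M$ has $p_n(\mathcal M)\to0$ with no computable modulus.*

All three parts follow from a simulation lemma.

**Lemma 5.2.** *Let $q_1,q_2,\dots$ be rationals in $[0,1]$, with $q_j$ computable in time polynomial in $j$. There are a rational network $\mathcal M$ and constants $k,C$ such that, for $L=\log^{(k)}n$ and all large $n$,*
$$\min_{L/C\le j\le CL}q_j-\frac C{\sqrt L}\ \le\ p_n(\mathcal M)\ \le\ \max_{L/C\le j\le CL}q_j+\frac C{\sqrt L}.$$

The main obstacle is that a piecewise linear update cannot multiply two values held by one node. We make the graph do this. Each node $u$ of a small set sends a value $a(u)$ to a pool, where a node $w$ receives $Y_w=\sum_u\xi_{uw}a(u)$. Random features let $w$ send back an unbiased estimate of $Y_w^3$. The echo heard by $u$ is governed by
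$$\mathbb E[\xi_{uw}Y_w^3]=3a(u)\sum_{u'}a(u')^2-2a(u)^3.\tag{1}$$
After cancelling the first term, every sender has access to its own cube, and hence to products. Counting products then gives logarithms, and a parallel search for Diophantine witnesses evaluates the sequence $q_j$.

## 6 Limitations, discussion, and outlook

Our examples use global readout and exact cancellations at edge probability $1/2$. They limit what can be proved about all networks, and they are consistent with the fast convergence observed in [1] for random weights. The networks of Section 5 also store numbers that are polynomially small in $n$, so they need growing precision. Those of Section 4 store only signs.

Theorem 5.1(1) is an exact characterization. We have no matching upper bound for Theorem 4.2. We conjecture that for every integer network which ignores features, $p_n$ converges along the residue classes of some integer, with error $O(1/\log^{(k)}n)$ for some $k$. Theorem 4.2 shows that $k$ would have to grow at least linearly with the depth.

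## A Proof of the bound for saturating networks

Throughout the appendices, $c$ and $C$ are positive constants whose values may change.

*Proof of Proposition 4.1.* We may assume $n\ge CdW$, since otherwise the bound exceeds $1$ for small enough $c$. Fix a node $v$ and a first-layer coordinate, with weight rows $\mathbf w_s,\mathbf w_n,\mathbf w_r$. Up to an error of $3dW$, the preactivation is
$$\sum_{u\ne v}(\mathbf 1[uv\in E]\,\mathbf w_n+\mathbf w_r)\cdot\mathbf x_u.$$
The summands are independent and bounded by $2dW$, and their common mean is a non-zero multiple of $1/4$. By Hoeffding's inequality, the activation equals the sign of this mean except with probability $2\exp(-cn/(dW)^2)$. The same bound applies to the event $|\deg(v)-n/2|>n/(4dW)$. Exclude all these events, of which there are at most $2nd$.

If all nodes hold the same sign vector $\mathbf z$, a preactivation in the next layer equals
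$$n(\tfrac12\mathbf w_n+\mathbf w_r)\cdot\mathbf z+(\deg(v)-n/2)\,\mathbf w_n\cdot\mathbf z+\mathbf w_s\cdot\mathbf z+b.$$
The first term has absolute value at least $n/2$, and the rest contribute at most $n/4+2dW$. By induction, in every layer all nodes hold one sign vector, which does not depend on $n$. ∎

*Proof of Corollary 4.4.* By Theorem 4.2, the network has limit $0$ but accepts with probability at least $1/2$ at $n=\lfloor\operatorname{tow}(k)\rfloor$. If $dW<\operatorname{tow}(k)^{1/3}$, this contradicts Proposition 4.1 for large $k$. ∎

## B Proof of the lemma on degree classes

*Proof of Lemma 4.3.* Write $\lambda=\log n$.

**Sizes.** Stirling's formula gives $\mathbb E|P_j|=N(1+O(\lambda^2/n))$. For $i=0,1$ let
$$b_i=\mathbb P\big(\mathrm{Bin}(n-2,1/2)=\lfloor n/2\rfloor+j-i\big).$$
Conditioning on the pair $uv$ shows that the events $u\in P_j$ and $v\in P_j$ have covariance $(b_0-b_1)^2/4=O(\lambda^2/n^3)$. Hence $\operatorname{Var}|P_j|=O(\sqrt n)$. By Chebyshev's inequality, property 1 fails with probability $O(\lambda n^{-1/4})$. When it holds and $n$ is large, $|U|\le\lambda\sqrt n$.

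**Typical graphs.** For distinct $u,v$, consider ordered pairs $(a,b)$ of distinct nodes outside $\{u,v\}$. Let $F^+$ count those with $ab\in E$ and $ua,vb\notin E$. Let $F^-$ count those with $ab\notin E$ and $ua,vb\in E$. Call $G$ *typical* if for all distinct $u,v$:

- the number of other nodes adjacent to $u$ but not to $v$ is within $\lambda\sqrt n$ of $n/4$;
- $F^+$ is within $\lambda n$ of $\frac12(n-\deg u)(n-\deg v)$, and $F^-$ is within $\lambda n$ of $\frac12\deg u\deg v$.

Given the edges at $u$ and $v$, each of $F^\pm$ is a sum of at most $n^2/2$ independent variables in $[0,2]$, with mean within $O(n)$ of the stated value. Hoeffding's inequality and a union bound show that $G$ is atypical with probability $\exp(-\Omega(\lambda^2))$. By Markov's inequality, $\mathbb P(\text{atypical}\mid\mathcal P)\le n^{-2}$ except with probability $O(1/n)$.

Fix a value of $\mathcal P$ satisfying this bound and property 1. All remaining expectations are conditional on it.

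**Switching.** For $u\in U$ put $t_u=\sum_{v\in U\setminus\{u\}}\xi_{uv}$. Fix distinct $u,v\in U$, and let $F_U^\pm$ count only the pairs with $a,b\notin U$.

Suppose $G$ is typical. Both degrees are $n/2+O(\lambda)$, so $F^\pm=n^2/8+O(\lambda n)$. In either count there are $|U|/2+O(|t_u|+1)$ admissible choices of $a\in U$, each with $n/4+O(\lambda\sqrt n)$ partners $b$. The analogous statement holds for $b\in U$, and at most $\lambda^2n$ pairs lie entirely in $U$. Therefore
$$F_U^\pm=\frac{n^2}8-\frac{n|U|}4+O\big(n(|t_u|+|t_v|+\lambda^2)\big).\tag{2}$$

Now fix all pairs inside $U$ other than $uv$. Let $\Omega^+$ and $\Omega^-$ be the sets of graphs consistent with this information and with $\mathcal P$ which do and do not contain $uv$. Replacing edges $uv,ab$ by $ua,vb$, where $a,b\notin U$, preserves every degree and changes no other pair inside $U$. Counting these replacements in both directions gives
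$$\sum_{G\in\Omega^+}F_U^+=\sum_{G\in\Omega^-}F_U^-.$$

Let $\delta_{uv}=(|\Omega^+|-|\Omega^-|)/(|\Omega^+|+|\Omega^-|)$. This is the expectation of $\xi_{uv}$ given the other pairs inside $U$. Let $\beta_{uv}$ be the fraction of atypical graphs in $\Omega^+\cup\Omega^-$, so that $\mathbb E\beta_{uv}\le n^{-2}$. Apply (2) to typical graphs and $0\le F_U^\pm\le n^2$ to the others. Since $t_u$ and $t_v$ vary by at most $2$ on $\Omega^+\cup\Omega^-$, we obtain
$$|\delta_{uv}|\le C\,\frac{|t_u|+|t_v|+\lambda^2}{n}+C\beta_{uv}.\tag{3}$$

**Entropy.** The trivial bound $|t_u|\le|U|$ in (3) gives $\mathbb E|\delta_{uv}|=O(\lambda/\sqrt n)$. It follows that
$$\mathbb Et_u^2=\sum_{v\in U\setminus\{u\}}\big(1+\mathbb E[\delta_{uv}(t_u-\xi_{uv})]\big)=O(\lambda^3\sqrt n).$$
Using (3) again gives $\mathbb E\delta_{uv}^2=O(\lambda^3n^{-3/2})$.

A random sign with mean $\mu$ has relative entropy at most $\mu^2$ with respect to a fair sign. Reveal the pairs in $U$ one at a time. By the chain rule and Jensen's inequality, the relative entropy of $G[U]$ with respect to the uniform law is at most
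$$\sum_{\{u,v\}\subseteq U}\mathbb E\delta_{uv}^2=O(\lambda^5n^{-1/2}).$$
Pinsker's inequality bounds the total variation distance by $O(\lambda^{5/2}n^{-1/4})=O(n^{-1/5})$. ∎

From now on we call the sets $P_j$ *pools* and work in the *ideal experiment*: $\mathcal P$ is fixed and satisfies property 1, and the edges inside $U$ are independent fair coins. Our estimates are uniform in $\mathcal P$ and concern events determined by $\mathcal P$, $G[U]$ and the features. They therefore transfer to $\mathbb G(n,1/2)$ with error $O(n^{-1/5})$.

## C Proof of the tower lower bound

Let $R_m$ be a sum of $m$ independent fair signs, and let $\Psi$ be the upper tail of the standard normal distribution. We use Hoeffding's inequality and standard binomial estimates [9, Chapter VII]:

- **(F1)** $\mathbb P(R_m>t)\le\exp(-t^2/2m)$ for $t\ge0$.
- **(F2)** $\mathbb P(R_m=t)\le Cm^{-1/2}e^{-ct^2/m}$. This probability is $\Theta(m^{-1/2})$ when $t\equiv m\pmod 2$ and $t=O(\sqrt m)$. Also $\mathbb P(R_m\in\{0,1\})\sim\sqrt{2/\pi m}$.
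- **(F3)** $\mathbb P(R_m>z\sqrt m)\sim\Psi(z)$, uniformly for $0\le z\le m^{1/7}$.

*Proof of Theorem 4.2.* **The network.** Define
$$B=\{v\in P_2:s_{P_1}(v)\in\{0,1\}\},\qquad H^\pm=\{v\in P_2:\pm s_{P_1}(v)\ge1\},$$
$$\theta=\max\big(2|B|,\ |H^+|-|H^-|\big),$$
$$A_0=P_3,\qquad A_j=\{v\in P_{j+3}:s_{A_{j-1}}(v)>\theta\}.$$
The network accepts exactly when $A_{k+1}$ is empty.

Layer 1 holds $V$. Layers 2 and 3 compute $P_1,P_2,P_3$, and layers 4 and 5 compute $B$ and $H^\pm$. Each $A_j$ with $j\ge1$ takes two more layers. The first holds $V,B,H^+,H^-$ and four tests, two for $P_{j+3}$ and two for $\theta$. The second intersects the four tests. A last layer tests emptiness. The depth is $2k+8$ and the width is $8$. Only the biases defining the pools grow with $k$.

**The threshold.** By (F2), $\mathbb E[2|B|]\sim\sqrt{8N/\pi}$. Chernoff's bound gives
$$1.5\sqrt N\le2|B|\le2\sqrt N\tag{4}$$
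except with probability $\exp(-\Omega(\sqrt N))$. Next, $|H^+|-|H^-|$ is a sum of $|P_2|$ independent symmetric variables in $\{-1,0,1\}$, each of variance $1-O(N^{-1/2})$. By the Berry–Esseen theorem and (4), uniformly for $x\ge2$,
$$\mathbb P(\theta>x\sqrt N)=\Psi(x)+O(n^{-1/8}).\tag{5}$$

The threshold depends only on edges between $P_1$ and $P_2$, while step $j$ uses edges between $P_{j+2}$ and $P_{j+3}$. Given $\theta$ and the earlier steps, $|A_j|$ is therefore binomial, with $|P_{j+3}|$ trials and success probability $\mathbb P(R_{|A_{j-1}|}>\theta)$.

**Part 1.** By enlarging $C$ we may assume that $n$ exceeds an absolute constant. Assume (4). Put $\tau_j=\min(\operatorname{tow}(j),N^{2/3})$, and let $J$ be least with $\tau_J=N^{2/3}$. Then $J+3\le K$, and $n\le\operatorname{tow}(k)$ implies $J\le k$.

We claim that $|A_j|\le\frac98N/\tau_j$ for all $j\le J$. This holds for $j=0$. If it holds for $j-1$, then (F1) and $\theta^2/2\ge\frac98N$ bound the next success probability by $e^{-\tau_{j-1}}\le1/\tau_j$. By Chernoff's bound it holds for $j$, except with probability $\exp(-\Omega(N^{1/3}))$.

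Thus $|A_J|\le\frac98N^{1/3}\le\theta$, and no node can have surplus above $\theta$. This forces $A_{J+1}$ and all later sets to be empty, whatever the remaining edges are. The network accepts.

**Part 2.** Fix $k\ge2$ and $0<\varepsilon<1/2$. Write $L_i=\log^{(i)}n$ and $\rho=L_{k+1}/L_k$. Define $x_+$ and $x_-$ by
$$\Psi(x_+)=(1-\varepsilon)\rho,\qquad\Psi(x_-)=(1+\varepsilon)\rho.$$
Both satisfy $x^2/2\sim L_{k+1}$. For either choice of $x$, put $w_j=x^2N/(2|A_j|)$, with $w_j=\infty$ if $A_j$ is empty. By (F3),
$$\mathbb P(R_{|A_0|}>x\sqrt N)\sim\Psi(x).\tag{6}$$
Each bound on a set size below follows from Chernoff's inequality and fails with probability at most $\exp(-N^{1-o(1)})$.

*Suppose $\theta>x_+\sqrt N$.* Take $x=x_+$ and $\Gamma=1+\varepsilon/2$. By (6), $|A_1|\le(1-\varepsilon+o(1))\rho N$, so $w_1\ge\Gamma L_k$.

If $1\le j<k$ and $w_j\ge\Gamma L_{k+1-j}$, then (F1) bounds the next success probability by $L_{k-j}^{-\Gamma}$. Hence $|A_{j+1}|\le2NL_{k-j}^{-\Gamma}$, which gives $w_{j+1}\ge\Gamma L_{k-j}$.

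We reach $w_k\ge\Gamma\log n$. The expected size of $A_{k+1}$ is then at most $2N/n$. So the network accepts except with probability $O(n^{-1/2})$.

*Suppose $\theta\le x_-\sqrt N$.* Take $x=x_-$ and $\gamma=1/(1+\varepsilon/2)$. By (6), $|A_1|\ge(1+\varepsilon-o(1))\rho N$, so $w_1\le\gamma L_k$. Whenever $w_j\le\log n$ we have $|A_j|\ge N/\log n$. In that case (F3) shows that the next success probability is at least $\frac12\Psi(\sqrt{2w_j})$.

If $1\le j<k$ and $w_j\le\gamma L_{k+1-j}$, it follows that $|A_{j+1}|\ge NL_{k-j}^{-\gamma-o(1)}$. Since $x^2=L_{k-j}^{o(1)}$ and $\gamma<1$, this gives $w_{j+1}=o(L_{k-j})$.

As $k\ge2$, at least one such step occurs, and $w_k=o(\log n)$. The last success probability is thus $n^{-o(1)}$. So the network rejects except with probability $\exp(-N^{1-o(1)})$.

Combining the two cases with (5),
$$(1-\varepsilon)\rho-O(n^{-1/8})\le p_n(\mathcal M_k)\le(1+\varepsilon)\rho+O(n^{-1/8}).$$
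Since $n^{-1/8}=o(\rho)$ and $\varepsilon$ was arbitrary, $p_n(\mathcal M_k)\sim\rho$. ∎

## D Proof of undecidability

*Proof of Theorem 4.5.* Solvability of polynomial equations over $\mathbb N$ is undecidable [17]. By adding variables, we may use a system in $y_1,\dots,y_m$ with equations of the forms
$$y_i=1,\qquad y_i=y_j,\qquad y_i+y_j=y_l,\qquad y_iy_j=y_l.$$
We may assume that $y_1=1$ is one of them. By introducing copies, we may also assume that no variable occurs twice among the product equations.

Let $X_i$ consist of the nodes in $P_{i+2}$ which tie with both $P_1$ and $P_2$. By (F2), the sizes $|X_i|$ converge jointly to independent Poisson variables of mean $2/\pi$. The network checks the linear equations on these sizes. For $y_iy_j=y_l$, it checks that each node of $X_l$ has exactly one neighbour in $X_i$, and that each node of $X_i$ has exactly $|X_j|$ neighbours in $X_l$. All these checks are built from tests, effectively from the system.

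Double counting shows that acceptance yields a solution. So if there is no solution, $p_n=0$. If there is one, the sizes equal it with probability bounded away from zero. The edges between the sets $X_i$ are still unexamined, and they pass the checks with a fixed positive probability. Hence $\liminf p_n>0$. Acceptance requires $|X_1|=1$, so also $\limsup p_n<1$. The zero-one law therefore holds exactly when the system is unsolvable. ∎

## E Proof of the results with random node features

We have $\operatorname{ReLU}(y)=\sigma(y-1)+1$ for $y\le2$. After rational rescaling, a node can therefore apply any fixed rational ReLU circuit to its stored values. In particular, it can take minima and set a value to zero outside a computed set. If values $y_u$ vanish outside $S$, a node $w\notin S$ can use
$$\sum_{u\in S}\xi_{uw}y_u=2\sum_{u\in\mathcal N(w)}y_u-\sum_{u\in V}y_u$$
in a preactivation. Such a sum, or a global sum, can be stored exactly whenever it lies in $[-1,1]$. Features are carried along unchanged until needed.

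A *new* pool or feature coordinate is one on which no earlier step depends. Its edges or values are independent of the past. Each construction uses a bounded number of them. *Almost always* means with conditional probability $1-n^{-\Omega(1)}$, given that the earlier steps succeeded.

**Lemma E.1.** *For each dyadic rational $\alpha\in(0,1]$, a network almost always computes a subset of a new pool of size $\Theta(N^\alpha)$.*

*Proof.* We use induction on the number of binary digits of $\alpha$. For $\alpha=1$ take a pool. Otherwise write $1-\alpha=\sum_{i\in I}2^{-i}$, and compute sets $D_i$ of size $\Theta(N^{2^{1-i}})$ in different pools. By (F2), the nodes of a new pool tie with every $D_i$ independently, each with probability $\Theta(N^{\alpha-1})$. Apply Chernoff's bound. ∎

**Lemma E.2.** *A network almost always stores, at every node, a common number $\eta=\Theta(N^{-1/32})$.*

*Proof.* Compute sets $S,D,R$ of sizes $\Theta(N^{1/16})$, $\Theta(N^{1/8})$ and $\Theta(N^{57/64})$. Take a new pool $P$ and a new feature $x$. For $w\in P$ and $u\in S$, put
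$$y_w=\sigma\Big(s_D(w)+\sum_{u'\in S}\xi_{u'w}x_{u'}\Big),\qquad e_u=\sum_{w\in P}\xi_{uw}y_w.$$
Condition on the features, and let $Z$ be the argument of $\sigma$ with the term for $u$ removed. Then
$$\mathbb E[\xi_{uw}y_w]=\tfrac12\mathbb E[\sigma(Z+x_u)-\sigma(Z-x_u)]=\tfrac12\int_{-x_u}^{x_u}\mathbb P(|Z+t|<1)\,dt.$$

The surplus $s_D(w)$ lies on a lattice of spacing $2$. Given the edges from $w$ to $S$, for almost every $t$ exactly one of its values makes $|Z+t|<1$. That value is $O(|S|)=O(\sqrt{|D|})$. By (F2), the integrand is $\Theta(N^{-1/16})$. Hoeffding's inequality now gives, almost always and for all $u\in S$,
$$e_u=\Theta(N^{15/16}x_u)+O(\sqrt N\log N).$$

Consequently $\sigma(|R|-e_u)$ equals $1$ when $x_u\le cN^{-3/64}$, and equals $-1$ when $x_u\ge CN^{-3/64}$. Set
$$\eta=\sum_{u\in S}\max\big(0,\min(x_u,\sigma(|R|-e_u))\big).$$
Almost always, $O(N^{1/64})$ of the values $x_u$ lie below $CN^{-3/64}$, and $\Omega(N^{1/64})$ lie between $\frac c2N^{-3/64}$ and $cN^{-3/64}$. Hence $\eta=\Theta(N^{-1/32})$. ∎

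A computed set $D$ gives each node $u\notin D$ an integer *label* $a_D(u)=\deg_D(u)-\lceil|D|/2\rceil$. Put $m=N^{1/1024}=\Theta(\eta^{-1/32})$.

**Lemma E.3.** *Let $S,D_1,\dots,D_b$ be a fixed number of computed sets in different pools, each of size at most $m$, and write $a_i=a_{D_i}$. Fix a finite system of equations $a_ia_j=a_l$ and integer linear inequalities in the labels and the sizes of computed sets. A network almost always computes the set of $u\in S$ whose labels satisfy the system.*

*Proof.* **Labels.** Let $\epsilon_i=|D_i|\bmod2$. Almost always, $\epsilon_i=0$ exactly when some node of a new pool has zero surplus into $D_i$. So the network knows $\epsilon_i$. Since $2a_i=s_{D_i}-\epsilon_i$, the linear conditions are tests. Each $u\in S$ can also store
$$\eta a_i(u)=\tfrac12\Big(\sum_{v\in D_i}\xi_{uv}\eta-\min(\eta,\epsilon_i)\Big).$$
It remains to check one equation $a_ia_j=a_l$. We condition on the labels.

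**Polynomial estimates.** For $y\in[-1,1]$, $r\ge1$ and independent uniform features,
$$\mathbb E\operatorname{ReLU}(y-x_1-\dots-x_{r-1})=\max(y,0)^r/r!.$$
Applying this to $y$ and $-y$ gives an unbiased estimate of $y^r$. Every rational polynomial is a rational combination of powers of linear forms, and we may scale the forms to have coefficients of total absolute value at most $1$. Using new features, a node can thus compute a bounded unbiased estimate of any fixed rational polynomial in its stored values.

**Calibration.** Let $a$ be one of the four functions $a_i\pm a_j\pm1$ on $S$. Then $|a|\le3m$. Put
$$\Sigma=\sum_{u\in S}a(u)^2\le9m^3,\qquad Y_w=\eta\sum_{u\in S}\xi_{uw}a(u).$$
We have $|Y_w|\le3\eta m^2<1$, so $Y_w$ can be stored. Also $\mathbb EY_w^2=\eta^2\Sigma$.

By Lemma E.1, compute a set $Q$ of size $\Theta(N^{3/64})=\Theta(\eta^{-3/2})$ using only new pools. Its edges to $S$ are unexamined. With a new feature $x$, define
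$$g=\sum_{w\in Q}\operatorname{ReLU}(|Y_w|-x_w),\qquad h=\sum_{w\in Q}\operatorname{ReLU}(\eta-x_w).$$
We use the same $h$ for all four choices of $a$. Then $\mathbb Eh=|Q|\eta^2/2=\Theta(\eta^{1/2})$ and $\mathbb Eg=\Sigma\,\mathbb Eh$. Since $\mathbb E\operatorname{ReLU}(y-x_w)^2=y^3/3$ for $y\in[0,1]$,
$$\operatorname{Var}h=O(\eta^{3/2}),\qquad\operatorname{Var}(g-\Sigma h)=O(\eta^{3/2}m^6).$$
By Chebyshev's inequality, except with probability $O(\eta^{1/2}m^{10})=O(\eta^{3/16})$,
$$h=\Theta(\eta^{1/2}),\qquad|g-\Sigma h|\le h/m^2.\tag{7}$$
In particular $g,h<1$, so every node can store both. Condition on their values.

**The echo.** Let $w$ lie in a new pool $P$, and let $u\in S$. Expanding the products of signs gives $\mathbb E[\xi_{uw}Y_w]=\eta a(u)$ and, as in (1), $\mathbb E[\xi_{uw}Y_w^3]=\eta^3(3\Sigma a(u)-2a(u)^3)$. By (7),
$$\mathbb E\big[\xi_{uw}\cdot\tfrac12(3\eta^2gY_w-hY_w^3)\big]=h\eta^3\big(a(u)^3+O(1/m)\big).$$
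If $Y'_w$ is defined in the same way from $a_l$, then $\mathbb E[\xi_{uw}h\eta^2Y'_w]=h\eta^3a_l(u)$. Now use
$$24yz=(y+z+1)^3-(y+z-1)^3-(y-z+1)^3+(y-z-1)^3.$$
Taking an unbiased estimate of the corresponding combination of polynomials, $w$ computes a bounded value $z_w$ such that, uniformly for $u\in S$,
$$\mathbb E[\xi_{uw}z_w]=h\eta^3\big(a_i(u)a_j(u)-a_l(u)+o(1)\big).$$
It also computes a bounded unbiased estimate $z'_w$ of $h\eta^3$.

The contributions of different nodes of $P$ are independent. The quantity $\Lambda=|P|h\eta^3=\Theta(N^{57/64})$ is much larger than $\sqrt N\log N$. By Hoeffding's inequality, almost always and for all $u\in S$,
$$\sum_{w\in P}z'_w\pm2\sum_{w\in P}\xi_{uw}z_w=\Lambda\big(1\pm2(a_i(u)a_j(u)-a_l(u))+o(1)\big).$$
Both preactivations saturate $\sigma$. Both are positive exactly when $a_i(u)a_j(u)=a_l(u)$. ∎

**Lemma E.4.** *Fix $k\ge1$ and let $L=\log^{(k)}n$. A network computes a set whose size is, up to total variation error $e^{-\Omega(L)}$, a mixture of binomial variables with mean and variance $\Theta(L)$.*

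*Proof.* Suppose $S,D_1,D_2,D_3$ have sizes $\Theta(M)$, at most $m$, where $M\to\infty$. Suppose also that they were computed using disjoint collections of pools. Lemma E.3 computes
$$\{u\in S:a_1(u)\ge1,\ a_2(u)\ge1,\ a_1(u)a_2(u)=a_3(u)\}.$$
The nodes of $S$ belong to this set independently, with a common probability $q$.

Let $\tau(t)$ count the divisors of $t$, and recall that $\sum_{t\le x}\tau(t)=\Theta(x\log x)$ for $x\ge2$. By (F2),
$$cM^{-3/2}\sum_{t\le\sqrt M}\tau(t)\ \le\ q\ \le\ CM^{-3/2}\sum_{t\ge1}\tau(t)e^{-ct^2/M}.$$
Splitting the last sum into blocks of length $\sqrt M$ shows that $q=\Theta(\log M/M)$. The size of the set is therefore binomial with mean and variance $\Theta(\log M)$. It is $\Theta(\log M)$ except with probability $M^{-\Omega(1)}$.

Start with $4^k$ separately computed sets of size $\Theta(N^{1/2048})$. Apply this operation to groups of four, for $k$ rounds. All failure probabilities are at most $(\log^{(k-1)}n)^{-\Omega(1)}=e^{-\Omega(L)}$. ∎

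We need the bounded form of the Davis–Putnam–Robinson–Matiyasevich theorem. It holds for all sets decidable in elementary time, and we state only the case we use.

**Theorem E.5** ([4]; see also [10]). *Let membership of $j$ in $I\subseteq\mathbb N$ be decidable in time polynomial in $j$. There are an integer polynomial $f$ and a constant $\ell$ such that $j\in I$ exactly when $f(j,\mathbf y)=0$ has an integer solution. In that case it has one with $\|\mathbf y\|_\infty\le\exp^{(\ell)}(j)$.*

*Proof of Lemma 5.2.* Let $I$ be the set of $j\ge1$ with
$$\lfloor q_1+\dots+q_j\rfloor>\lfloor q_1+\dots+q_{j-1}\rfloor.$$
Then $I$ is decidable in time polynomial in $j$, and all partial sums of $\mathbf 1_I(j)-q_j$ lie in $[-1,0]$. Put $q_0=0$.

Apply Theorem E.5 and add variables for the intermediate values of $f$. This gives a system of linear and product equations in $b$ integer variables, in which $j$ occurs only in a linear equation. After increasing $\ell$, the witness bound covers all the variables. Set $k=\ell+2$, and let $J$ be the size of the set from Lemma E.4. Except with probability $e^{-\Omega(L)}$ we have $L/C\le J\le CL$, and then $\exp^{(\ell)}(J)\le\log n$ for large $n$.

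Choose a dyadic $\delta>0$ with $(b+2)\delta<1/1024$. Separately compute new sets $D_1,\dots,D_b$ of size $\Theta(N^{2\delta})$ and $S$ of size $\Theta(N^{(b+1)\delta})$. Using Lemma E.3, accept if the labels of some node of $S$ solve the system with $j=J$.

If $J\notin I$, no node qualifies. If $J\in I$, fix a solution with entries at most $\log n$ in absolute value. By (F2), the nodes of $S$ have this label vector independently, each with probability $\Omega(N^{-b\delta})$. Almost always one of them does. Hence
$$p_n(\mathcal M)=\mathbb P(J\in I)+O(e^{-cL}).$$

A binomial variable $X$ with variance $\Theta(L)$ has a unimodal mass function with maximum $O(L^{-1/2})$. Summation by parts gives
$$|\mathbb P(X\in I)-\mathbb Eq_X|\le\sum_j|\mathbb P(X=j+1)-\mathbb P(X=j)|=O(L^{-1/2}).$$
Average this over the mixture in Lemma E.4. Since $X\in[L/C,CL]$ except with probability $e^{-\Omega(L)}$, the stated bounds follow. ∎

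*Proof of Theorem 5.1.* **Part 1.** Let a program list rationals in $[0,1]$ converging to $\alpha$. Let $q_j$ be the last one listed within $j$ steps, or $1$ if there is none. Then $q_j\to\alpha$, and Lemma 5.2 gives a network with limit $\alpha$.

Conversely, on each graph the output of a rational network is a piecewise linear function of the features, with computable rational pieces. The accepting region is a finite union of rational polyhedra, whose volume is a computable rational. So $p_n$ is a computable sequence of rationals, and any limit is limit-computable.

**Part 2.** Let $\varepsilon'_j$ be the last term of $\varepsilon_1,\varepsilon_2,\dots$ listed within $j$ steps, or $1$ if there is none. Put $q_j=\min(1,\varepsilon'_j+j^{-1/4})$. Then $q_j\to0$, and $q_j\ge\varepsilon_n+j^{-1/4}$ for all large $j\le n$. Lemma 5.2 gives $p_n\to0$ and, for large $n$,
$$p_n\ge\varepsilon_n+(CL)^{-1/4}-CL^{-1/2}\ge\varepsilon_n.$$

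**Part 3.** Let $t_i\le\infty$ be the running time of the $i$th Turing machine on empty input. Define
$$q_j=\max\big(\{0\}\cup\{1/i:i\le j,\ t_i\le j\le t_i^3\}\big).$$
This is computable in time polynomial in $j$. Each $i$ contributes to finitely many terms, so $q_j\to0$. The network of Lemma 5.2 therefore has $p_n\to0$.

Let $C'$ be a large constant, and suppose $C'i\le t_i<\infty$. Choose $n$ with $t_i^2\le\log^{(k)}n\le2t_i^2$. Then $n\ge t_i$ and $[L/C,CL]\subseteq[t_i,t_i^3]$, so
$$p_n\ge\frac1i-\frac C{t_i}\ge\frac1{2i}.$$
If $F$ is a modulus, this forces $t_i\le n<F(2i)$. Thus every machine which halts does so within $\max(C'i,F(2i))$ steps. A computable modulus would decide the halting problem. ∎
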